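# Stable Inversion for Two-Dimensional Oscillatory Zero Dynamics and Limits of Exact Tracking for a Multirotor UAV with a Heavy Payload

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system is stably invertible if every small reference can be tracked exactly with small internal motion, given the whole reference in advance and a free initial state. Classical results require hyperbolic zero dynamics. They therefore exclude a multirotor whose point of interest (*POI*) is above its center of gravity. We give a necessary and sufficient condition for analytic systems with a controllable linearization and two-dimensional zero dynamics with nonzero imaginary eigenvalues. Either the zero dynamics have a focus, or they have a center with nonconstant period and the forced internal dynamics preserve area.

For a multirotor with the *POI* above the center of gravity, small references of size $\varepsilon$ in the vertical plane of the offset can be tracked with a swing of order $\varepsilon^{1/3}$, and this exponent is sharp. For spatial references, no bound of order $\varepsilon^\gamma$ holds for any $\gamma>0$. This last result assumes that the *POI* is off the thrust axis and that the yaw, measured in body axes aligned with the offset, is part of the reference. Since a *POI* below the center of gravity needs only a swing of order $\varepsilon$, the usual placement rule is reversed for this task.

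## I. INTRODUCTION

A multirotor that carries a heavy sensor or tool has to move one particular point of its body along a planned trajectory. Prescribing this *POI* and the yaw angle uses up all four inputs. Roll and pitch then obey internal dynamics driven by the reference, and the trajectory is usable only if these dynamics have a solution of moderate size.

Earlier work on placement concentrates on the zero dynamics, which correspond to a constant reference. Nguyen et al. [2] found that they are unstable when the *POI* is below the center of gravity (*CoG*). Doodeman et al. [1] proved Lyapunov stability for a *POI* above the *CoG*, in 3D on the thrust axis and in a planar model for any offset. They conjectured stability for off-axis points in 3D, and they recommend the upper placement. Their Lyapunov functions are conserved, so the stability is marginal and a moving reference can excite a resonance. Franchi [3] describes the same obstacle in trajectory planning for helicopters.

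Finding a bounded internal motion for a given reference is the stable inversion problem. Devasia, Chen and Paden [4] solved it locally for hyperbolic zero dynamics. For eigenvalues on the imaginary axis, known methods give up exact tracking [5] or restrict the reference to an exosystem [6]. A controllable linear system with such zeros is never stably invertible. To our knowledge, it has not been determined which nonlinear systems are.

This paper answers that question for analytic systems with a controllable linearization and two-dimensional zero dynamics with nonzero imaginary eigenvalues (Theorem 1). It then studies the smallest swing that a multirotor can guarantee for references of small size $\varepsilon$:

| *POI* | References | Worst-case swing |
|---|---|---|
| Below the *CoG* | Position and yaw | $O(\varepsilon)$, by [4] |
| Above, any offset | In the vertical plane of the offset, fixed yaw | Exactly of order $\varepsilon^{1/3}$ (Theorem 2) |
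| Above, off the thrust axis | Position and yaw | Larger than every power of $\varepsilon$ (Theorem 3) |

Yaw is measured in body axes aligned with the offset. The lower bounds hold for every initial state, so no controller or planner that tracks exactly can avoid them. For this yaw convention we also prove the conjecture of [1] on time intervals longer than every inverse power of the initial deviation (Corollary 1).

Several ideas come from elsewhere. Bounding the velocity of action minimizers is standard in Aubry–Mather theory [7], [8]. Variational constructions of bounded orbits under nonperiodic forcing are due to Verzini [9] for superlinear oscillators and to Kunze and Ortega [10] for twist maps. These are the closest precedents for our existence results. Resonance at isochronous centers is studied in [11], and we obtain an invariant density from periodic orbits in the manner of Livšic [12]. Our main obstructions first bring all trajectories together and then steer them as one, as in sensorless manipulation [13].

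Section II defines the problem and the model. Section III proves the general criterion. Sections IV and V treat the planar and the 3D multirotor. Section VI gives examples, and Section VII concludes.

## II. PRELIMINARIES

### A. Stable Inversion

Consider an analytic control-affine system with a vector relative degree. If its output follows a reference $y(t)$, the remaining state obeys

$$\dot x=X(x,\xi,v),\qquad \xi=(y,\dot y,\dots,y^{(\nu-1)}),\quad v=y^{(\nu)}.\tag{1}$$

Here $X$ is analytic near the origin and $X(0,0,0)=0$. The zero dynamics are $\dot x=X(x,0,0)$, and the control input is an analytic function of $(x,\xi,v)$.

References are smooth functions on $\mathbb R$. We write $\|y\|_k$ for the largest supremum norm of $y,\dots,y^{(k)}$. Define

$$G(\varepsilon)=\sup_{\|y\|_\nu\le\varepsilon}\ \inf_{x(\cdot)}\ \sup_{t\in\mathbb R}|x(t)|.$$

The infimum is over the solutions of (1) that remain for all time in a fixed small neighborhood of the origin, and it is $\infty$ if there are none. The system is *stably invertible* if $G(\varepsilon)\to0$ as $\varepsilon\to0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

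### B. Multirotor Model

Let $R=R_z(\psi)R_y(\theta)R_x(\varphi)$ be the attitude, $p$ the position of the *POI*, and $\hat r$ its body-fixed offset from the total *CoG*. We choose the body axes so that

$$\hat r=(0,d,\alpha)^\top,\qquad \alpha\ne0.$$

This is possible for any horizontal offset, and it fixes the meaning of the yaw $\psi$. The *CoG* is at $p-R\hat r$ and is accelerated by gravity and the thrust $TRe_3$. The three torques can produce any angular acceleration, so the inertia plays no role below.

Use $|\alpha|$ as the unit of length and $\sqrt{|\alpha|/g}$ as the unit of time. With $b=d/\alpha$, the offset becomes $\hat r=\operatorname{sign}(\alpha)(0,b,1)^\top$. With $\lambda=T/(m_{\rm tot}g)$, Newton's law reads

$$\ddot R\hat r+\lambda Re_3=\ddot p+e_3.\tag{2}$$

The body angular velocity is

$$\begin{aligned}\omega_1&=\dot\varphi-\dot\psi\sin\theta,\\ \omega_2&=\dot\theta\cos\varphi+\dot\psi\sin\varphi\cos\theta,\\ \omega_3&=-\dot\theta\sin\varphi+\dot\psi\cos\varphi\cos\theta.\end{aligned}\tag{3}$$

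Take $y=(p,\psi)$ and $x=(\varphi,\theta,\dot\varphi,\dot\theta)$. We call $\sup_t|x(t)|$ the *swing*. Near hover, the first two body-frame components of (2) have the form (1) with $\nu=2$, and the third determines $\lambda$. For $\alpha>0$ and $\varrho=\cos\varphi+b\sin\varphi$, the zero dynamics are

$$\begin{aligned}\ddot\varphi+b\dot\varphi^2+(\varrho\dot\theta^2+\cos\theta)\sin\varphi&=0,\\ \varrho\ddot\theta+2\dot\varrho\dot\theta+\sin\theta&=0.\end{aligned}\tag{4}$$

**Remark 1.** For $\alpha<0$ the linearized zero dynamics are $\ddot\varphi=\varphi$, $\ddot\theta=\theta$. They have an integrable Green's function, so the contraction argument of [4] gives $G(\varepsilon)\le C\varepsilon$ for small $\varepsilon$.

## III. STABLE INVERSION FOR TWO-DIMENSIONAL ZERO DYNAMICS

This section uses the following assumption.

**Assumption 1.** In (1), $x\in\mathbb R^2$ and $D_xX(0,0,0)$ has nonzero imaginary eigenvalues, scaled to $\pm i$. The system with state $(x,\xi)$ and input $v$ has a controllable linearization at the origin.

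The second condition holds whenever the plant has a controllable linearization.

By the Poincaré–Lyapunov theorem [14, Ch. 3], the origin is either a *focus* or a *center* of the zero dynamics. A focus is asymptotically stable in forward or in backward time. At a center there is a real-analytic coordinate $z\in\mathbb C$ in which the zero dynamics are

$$\dot z=if(|z|^2)z,\qquad f(0)=1,\tag{5}$$

with $f$ real and analytic. The center is *isochronous* if $f\equiv1$.

We call (1) *conservative* if there is an analytic function $\mu(x,\xi)>0$ such that

$$\frac{d}{dt}\log\mu+\operatorname{div}_xX=0\tag{6}$$

along all trajectories with $(x,\xi,v)$ near zero. This means that the area $\mu\,dx$ is preserved for every small reference.

We need two lemmas. The first produces bounded solutions.

**Lemma 1.** Let $M\ne0$, and consider the Hamiltonian

$$K=\tfrac12MJ^2+w(\chi,J,s),\qquad \chi\in\mathbb R/2\pi\mathbb Z,\quad |J|\le\tfrac12,$$

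with time $s\in\mathbb R$. Suppose that $w$ and its $(\chi,J)$-derivatives up to order two are continuous and bounded by $\eta$. If $\eta$ is small, there is a solution on $\mathbb R$ with $|J|\le C\sqrt\eta$. The threshold for $\eta$ and the constant $C$ depend only on $M$.

*Proof.* Reversing time if necessary, assume $M>0$. Extend $K$ to all $J$ by multiplying $w$ by a cutoff that equals one for $|J|\le1/4$. This enlarges $\eta$ by a constant factor. For small $\eta$ we have $K_{JJ}\ge M/2$. The Legendre transform $L(\chi,\chi',s)$ is then convex in $\chi'$ and satisfies

$$\Big|L-\frac{\chi'^2}{2M}\Big|\le\eta,\qquad |L_\chi|\le\eta,\qquad |ML_{\chi'}-\chi'|\le\eta.$$

By the direct method, the action has a minimizer among all $H^1$ curves from $[-n,n]$ to the circle. The bounds above justify the Euler–Lagrange equation, so $\chi$ and $J=L_{\chi'}$ solve Hamilton's equations.

Let $\ell=\eta^{-1/2}$ and $n\ge\ell$. On any subinterval of length $\ell$, compare the minimizer with uniform motion along a shortest arc between the same endpoints. This gives

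$$\frac1{2M}\int\chi'^2\,ds\le\frac{\pi^2}{2M\ell}+2\eta\ell.$$

Hence $\chi'^2\le(\pi^2+4M)\eta$ at some point of the subinterval, and $|J|\le C\sqrt\eta$ there. Since $|J'|\le\eta$, a bound of the same form holds on the whole subinterval, and therefore on $[-n,n]$. For small $\eta$ the cutoff is inactive. A subsequence converges as $n\to\infty$ to the required solution. ∎

The second lemma shows that a small cluster of trajectories can be expelled.

**Lemma 2.** Let Assumption 1 hold, and let the origin be a center. There is $\rho_1>0$ with the following property. For all $k\ge\nu$ and $\varepsilon>0$, there are $\rho'>0$ and a reference with compact support in $t>0$ and $\|y\|_k\le\varepsilon$, under which every solution with $|z(0)|\le\rho'$ leaves the disc $|z|\le\rho_1$.

*Proof.* By controllability, there are references $y_1,y_2$ supported in $(0,1)$ whose first-order effects on $z(1)$ are independent when $z(0)=0$. By continuity they remain independent for $|z(0)|\le\rho_1$, with $\rho_1$ small. For these initial states and $y=c_1y_1+c_2y_2$, the map $(c_1,c_2)\mapsto z(1)$ is open near zero.

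Consider all finite concatenations of such pulses with $\|y\|_k\le\varepsilon$, applied from $z(0)=0$. Suppose that the resulting trajectories all stay in the disc. Let $z_0$ have the largest modulus in the closure of their values at integer times. By openness, some admissible pulse takes $z_0$, and all nearby points, to a modulus larger than $|z_0|$. This is a contradiction.

Thus some concatenation expels the origin. By continuous dependence, it also expels a neighborhood of the origin. ∎

We can now state the general criterion.

**Theorem 1.** Under Assumption 1, the analytic system (1) is stably invertible if and only if one of the following holds:

- (i) the origin is a focus of the zero dynamics;
- (ii) the origin is a non-isochronous center, and (1) is conservative.

*Proof.* Time reversal preserves both Assumption 1 and stable invertibility.

*Step 1: (i) is sufficient.* We may assume that the focus is attracting. A smooth strict Lyapunov function has arbitrarily small compact sublevel sets, and each remains forward invariant for sufficiently small references. The solutions with $x(-n)=0$ then have a subsequence converging to a solution that stays in this set for all time.

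*Step 2: (ii) is sufficient.* Use the coordinates

$$\tilde x=\Big(\int_0^{x_1}\mu(s,x_2,\xi)\,ds,\ x_2\Big).$$

Their Jacobian determinant is $\mu$. By (6) the transformed vector field is divergence free, so it has an analytic Hamiltonian $H(\tilde x,\xi,v)$.

Let $(I,\vartheta)$ be action–angle variables for $H(\tilde x,0,0)=h(I)$. Since the center is not isochronous, there are arbitrarily small $I_0>0$ with $h''(I_0)\ne0$. Put

$$I=I_0+\kappa J,\qquad \vartheta=h'(I_0)t+\chi,\qquad s=\kappa t.$$

The Hamiltonian becomes $\frac12h''(I_0)J^2+w$, where $w=O(\kappa+\varepsilon/\kappa^2)$ in $C^2$. Choose first $\kappa$ and then $\varepsilon$ small. Lemma 1 gives a solution that stays near $I=I_0$ for all time.

*Step 3: an isochronous center is not stably invertible.* Repeat the pulse $\delta y_1$ from Lemma 2 with period $2\pi$. The period map is $z\mapsto z+\delta F(z)+O(\delta^2)$, with $F(0)\ne0$. On a disc independent of $\delta$, the quantity $\operatorname{Re}(\overline{F(0)}z)$ increases by at least $c\delta$ per period. No solution remains in that disc, however small $\delta>0$ is.

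It remains to show that a stably invertible system with a center is conservative. Fix a small disc on which $f>1/2$.

*Step 4: slow periodic references cause no drift.* Let $y_0$ be a trigonometric polynomial of degree at most $D\ge1$. Fix an integer $n\ge1$ and a frequency $0<\Omega<1/(2nD)$ with $1/\Omega\notin\mathbb Z$. For the reference $y=\delta y_0(\Omega t)$, we claim that there is a function

$$V=|z|^2+\delta V_1+\dots+\delta^nV_n\quad\text{with}\quad\dot V=O(\delta^{n+1}).\tag{7}$$

Each $V_j$ is analytic in $z$ and is a trigonometric polynomial in $\Omega t$ of degree at most $jD$.

Suppose that $V_1,\dots,V_{j-1}$ have been found. The derivative of the partial sum is

$$\delta^j\sum_{|l|\le jD}g_l(z)e^{il\Omega t}+O(\delta^{j+1}).$$

Let $\bar g(|z|)$ be the mean of $g_0$ over the circle through $z$. Let $z_t$ be the flow of (5), and let $\mathcal T=2\pi/f$ be its period. Define $V_j=\sum_l V_{j,l}e^{il\Omega t}$ by

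$$V_{j,0}=-\frac1{\mathcal T}\int_0^{\mathcal T}t\,\big(g_0(z_t)-\bar g\big)\,dt,\qquad V_{j,l}=\frac{\int_0^{\mathcal T}e^{il\Omega t}g_l(z_t)\,dt}{1-e^{il\Omega\mathcal T}}\quad(l\ne0).$$

The denominators do not vanish, because $0<|l|\Omega<f$. After adding $\delta^jV_j$, the derivative of the partial sum is

$$\delta^j\bar g(|z|)+O(\delta^{j+1}).\tag{8}$$

Suppose that $\bar g\not\equiv0$. By analyticity, it has a strict sign on some punctured disc $0<|z|\le\rho$ with $\rho\le\rho_1$. Reversing time if necessary, assume that it is negative.

Given any $\varepsilon>0$, take $\rho'$ and the expelling reference from Lemma 2. For sufficiently small $\delta$, (8) is at most $-c\delta^j$ on $\rho'/4\le|z|\le\rho$. The partial sum differs from $|z|^2$ by $O(\delta)$. Thus, after a common finite time, every solution that has stayed in $|z|\le\rho$ satisfies $|z|\le\rho'/2$.

Now switch the periodic reference off over one time unit, which changes $|z|$ by $O(\delta)$, and apply the expelling reference. For small $\delta$ the combined reference has size at most $\varepsilon$, and no solution stays in $|z|\le\rho$. Since $\rho$ does not depend on $\varepsilon$, this contradicts stable invertibility. Hence $\bar g\equiv0$, and (7) follows by induction.

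*Step 5: the divergence has zero mean on periodic trajectories.* For any $\Omega>0$ with $1/\Omega\notin\mathbb Z$, the implicit function theorem gives a unique small solution of period $2\pi/\Omega$, analytic in $\delta$. Let $\Lambda(\delta,\Omega)$ be the mean of $\operatorname{div}_xX$ along it.

Take $\Omega$ as in Step 4. Let $\Pi$ be the period map, and evaluate $V$ at $t=0$. By (7) and analyticity, $V\circ\Pi=V+O(\delta^{n+1})$ in $C^2$. At the fixed point, $D\Pi-\mathrm{Id}$ is invertible, so differentiating once gives $\nabla V=O(\delta^{n+1})$ there. Differentiating twice then gives

$$D\Pi^\top\,\nabla^2V\,D\Pi=\nabla^2V+O(\delta^{n+1}).$$

Since $\nabla^2V$ is nondegenerate, $\det D\Pi=1+O(\delta^{n+1})$. By Liouville's formula, the coefficient of $\delta^n$ in $\Lambda$ vanishes.

This coefficient is a rational function of $\Omega$. Indeed, each Taylor coefficient of the periodic solution is a trigonometric polynomial, computed recursively by inverting the matrices $il\Omega-D_xX(0,0,0)$. The coefficient vanishes for infinitely many $\Omega$, and hence identically.

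As $n$ was arbitrary, $\Lambda(\delta,2\pi)\equiv0$. The small 1-periodic solution exists on a whole $C^\nu$-ball of 1-periodic references. It depends continuously on the reference, and analytically along each ray in this ball. Trigonometric polynomials are dense. Therefore

$$\int_0^1\operatorname{div}_xX\,dt=0\tag{9}$$

along every sufficiently small 1-periodic trajectory.

*Step 6: construction of the density.* By controllability and the inverse function theorem, each state $\mathbf x=(x,\xi)$ near zero can be reached from zero in time $1/3$. The input can be chosen smooth, compactly supported in $(0,1/3)$, analytic in $\mathbf x$, and zero for $\mathbf x=0$. Let $\phi_+(\mathbf x)$ be the integral of the divergence along this trajectory. Define $\phi_-(\mathbf x)$ in the same way for a return to zero.

Take a small trajectory from $\mathbf x$ to $\mathbf x'$ of duration less than $1/3$, with compactly supported input. Join its ends to zero, and rest at zero to complete a period of length one. The divergence vanishes at rest, so (9) gives

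$$\phi_+(\mathbf x)+\int\operatorname{div}_xX\,dt+\phi_-(\mathbf x')=0.$$

By approximation, the compact support condition can be dropped. A trajectory of duration zero gives $\phi_-=-\phi_+$. Hence $\dot\phi_+=\operatorname{div}_xX$, and $\mu=e^{-\phi_+}$ satisfies (6). ∎

## IV. EXACT TRACKING FOR PLANAR MULTIROTOR UAV WITH PAYLOAD

Let $\alpha>0$. Call a reference *planar* if $p_1\equiv0$ and $\psi\equiv0$. For such references the plane $\theta=\dot\theta=0$ is invariant, and on it (2) becomes

$$\ddot\varphi+b\dot\varphi^2+(1+\ddot p_3)\sin\varphi+\ddot p_2\cos\varphi=0.\tag{10}$$

The linearization is $\ddot\varphi+\varphi=-\ddot p_2$, so Assumption 1 holds. The system is conservative with $\mu=e^{2b\varphi}$, the exponential factor that appears in the first integral of [1]. The next result makes case (ii) of Theorem 1 quantitative.

**Theorem 2.** Let $\alpha>0$ and $b\in\mathbb R$. There are constants $c,C>0$ such that, for all small $\varepsilon>0$:

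- (i) every planar reference with $\sup|\ddot p|\le\varepsilon$ can be tracked exactly on $\mathbb R$ with swing at most $C\varepsilon^{1/3}$;
- (ii) every motion, planar or not, that tracks $p=(0,\varepsilon\cos t,0)$ and $\psi=0$ has swing at least $c\varepsilon^{1/3}$.

*Proof.* With the momentum $\pi_\varphi=e^{2b\varphi}\dot\varphi$, equation (10) has the Hamiltonian

$$H=\tfrac12e^{-2b\varphi}\pi_\varphi^2+\int_0^\varphi e^{2bs}\big[(1+\ddot p_3)\sin s+\ddot p_2\cos s\big]ds.$$

Without forcing, $\ddot\varphi+\varphi=-b\dot\varphi^2+\varphi^3/6$ up to cubic order. For the first harmonic $Ae^{it}+\bar Ae^{-it}$, the quadratic term produces the correction

$$-\tfrac b3\big(A^2e^{2it}+\bar A^2e^{-2it}\big)-2b|A|^2.$$

The cubic terms proportional to $e^{it}$ then sum to

$$\big(\tfrac12+\tfrac43b^2\big)|A|^2A.\tag{11}$$

To leading order, the frequency is $1-(\frac14+\frac23b^2)|A|^2$ and the action is $I=2|A|^2$. The Birkhoff normal form of the unforced Hamiltonian is therefore

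$$I+\tfrac12MI^2+O(|x|^5),\qquad M=-\tfrac18-\tfrac13b^2\ne0.$$

Let $\vartheta$ be the angle conjugate to $I$, and put

$$I=\rho^2(1+J),\qquad\vartheta=(1+M\rho^2)t+\chi,\qquad s=\rho^2t.$$

This rescaling divides the Hamiltonian by $\rho^4$. The forcing term of $H$ vanishes at $x=0$, so it is $O(\varepsilon\rho)$ before division. We obtain the Hamiltonian of Lemma 1 with $\eta\le C(\rho+\varepsilon/\rho^3)$. Taking $\rho=C_1\varepsilon^{1/3}$ with $C_1$ large proves (i).

For (ii), the eigenvalues of the linearization of (4) are $\pm i$, so a polynomial change of coordinates removes all quadratic terms. One of the new coordinates is $A=(\varphi-i\dot\varphi)/2+O(|x|^2)$. Under the given reference it satisfies

$$\dot A=iA+\frac{\varepsilon\cos t}{2i}+O(|x|^3+\varepsilon|x|).$$

Suppose that the swing $\rho$ is small. Multiplying by $e^{-it}$ and averaging over long intervals gives $\varepsilon/4\le C(\rho^3+\varepsilon\rho)$. Hence $\rho\ge c\varepsilon^{1/3}$. ∎

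**Remark 2.** In (i), thrust and torque differ from their hover values by $O(\varepsilon^{1/3})$. For small $\varepsilon$ they respect the rotor limits whenever hover lies strictly inside those limits. The initial state must depend on the reference: by Lemma 2, a start from hover can lead to a swing that does not shrink with $\varepsilon$.

## V. EXACT TRACKING FOR 3D MULTIROTOR UAV WITH PAYLOAD

Let $\alpha>0$ and $b\ne0$. Reflection in the $(x,z)$-plane changes the sign of $b$, so we assume $b>0$. We construct a small reference that damps the internal motion, and then follow it with the reference of Lemma 2.

### A. A Damping Reference

Let $\Omega=\sqrt2$ and $T_0=2\pi/\Omega$. For small $\delta>0$, let $R_*(t)$ have the Euler angles

$$\theta_*=\delta\cos\Omega t,\qquad\varphi_*=\delta\sin2\Omega t,\qquad\psi_*=-\delta^2\sin\Omega t.\tag{12}$$

The first component of $R_*e_3$ changes sign after half a period, and the second is odd in $t$. Both have mean zero. Let $\lambda_*=1+O(\delta^2)$ be the reciprocal of the mean of the third component. Then $\ddot q_*=\lambda_*R_*e_3-e_3$ has a periodic solution $q_*$ with mean zero.

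Define $p_*=q_*+R_*\hat r-\hat r$ and $y_*=(p_*,\psi_*)$. Then $\|y_*\|_k=O(\delta)$ for every $k$, and $R_*$ solves (2) for this reference. Denote its internal state by $x_*(t)$.

**Lemma 3.** All four Floquet multipliers of $x_*$ have modulus $1-\frac\pi2b\delta^3+O(\delta^4)$.

*Proof.* Let $\tilde\varphi,\tilde\theta$ be variations of roll and pitch at fixed yaw. They change $R\hat r$ by $R_*\sigma$, where

$$\sigma=(\sigma_1,\sigma_2,-b\sigma_2)^\top,\qquad\sigma_1=\varrho\tilde\theta,\quad\sigma_2=-\tilde\varphi.$$

They change $Re_3$ by $R_*(\sigma_1\cos\varphi_*/\varrho,\ \sigma_2,\ 0)^\top$. Here and below, $\varrho$ and $\omega$ are evaluated along (12). Use the identity

$$R_*^\top\frac{d^2}{dt^2}(R_*\sigma)=\ddot\sigma+2\omega\times\dot\sigma+\dot\omega\times\sigma+\omega\times(\omega\times\sigma).$$

With $h=b\omega_2+\omega_3$, the first two components of the linearization of (2) are

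$$\begin{aligned}\ddot\sigma_1+k_1\sigma_1&=2h\dot\sigma_2+\big[\dot h-\omega_1(\omega_2-b\omega_3)\big]\sigma_2,\\ \ddot\sigma_2+2b\omega_1\dot\sigma_2+k_2\sigma_2&=-2\omega_3\dot\sigma_1-(\dot\omega_3+\omega_1\omega_2)\sigma_1,\end{aligned}\tag{13}$$

where

$$k_1=\frac{\lambda_*\cos\varphi_*}{\varrho}-\omega_2^2-\omega_3^2,\qquad k_2=\lambda_*+b\dot\omega_1-\omega_1^2-\omega_3^2-b\omega_2\omega_3.$$

Both coefficients are real and equal to $1+O(\delta)$. By (3),

$$\begin{aligned}\omega_1&=\dot\varphi_*-\theta_*\dot\psi_*+O(\delta^5),\\ \omega_2&=\dot\theta_*+O(\delta^3),\\ \omega_3&=\dot\psi_*-\varphi_*\dot\theta_*+O(\delta^4)=O(\delta^2).\end{aligned}$$

Substituting (12) gives

$$\int_0^{T_0}\omega_1\,dt=\pi\delta^3+O(\delta^5),\qquad\int_0^{T_0}(\omega_1+\theta_*\omega_3)\,dt=\frac\pi2\delta^3+O(\delta^5).\tag{14}$$

System (13) is invariant under a shift by $T_0/2$ combined with $\sigma_1\mapsto-\sigma_1$. Its monodromy is thus the square of the half-period map composed with this reflection. At $\delta=0$, the composed map has the eigenvalues $e^{\pm i\pi/\Omega}$ and $-e^{\pm i\pi/\Omega}$, which are distinct.

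For small $\delta$, there is therefore an eigenvalue $m=e^{i\pi/\Omega}+O(\delta)$ with a complex solution satisfying

$$\sigma_2(t+T_0/2)=m\sigma_2(t),\qquad\sigma_1(t+T_0/2)=-m\sigma_1(t).$$

On $[0,T_0]$, this solution has $\sigma_2=e^{it}+O(\delta)$ and $\sigma_1=O(\delta)$ in $C^2$.

Put $\Delta=\sigma_1-b\theta_*\sigma_2$. The first equation of (13) gives $\ddot\Delta+\Delta=O(\delta^2)$, and we have $\Delta(t+T_0/2)=-m\Delta(t)$. Since $-m$ stays away from $e^{\pm i\pi/\Omega}$, variation of constants gives $\Delta,\dot\Delta=O(\delta^2)$.

Now let $E=\operatorname{Im}(\bar\sigma_2\dot\sigma_2)=1+O(\delta)$. The estimate on $\Delta$ implies

$$\operatorname{Im}(\bar\sigma_2\sigma_1)=O(\delta^2),\qquad\operatorname{Im}(\bar\sigma_2\dot\sigma_1)=b\theta_*E+O(\delta^2).$$

The second equation of (13) therefore yields

$$\dot E=-2b(\omega_1+\theta_*\omega_3)E+O(\delta^4).$$

By (14), $|m^2|^2=E(T_0)/E(0)=1-\pi b\delta^3+O(\delta^4)$. This proves the claim for the multipliers $m^2$ and $\bar m^2$.

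By Liouville's formula and (14), the product of all four multipliers is $1-2\pi b\delta^3+O(\delta^4)$. The other two are complex conjugates, so they satisfy the same estimate. ∎

### B. Region of Attraction

The damping in Lemma 3 is much weaker than the nonlinear terms. We overcome this with a function that those terms conserve to arbitrarily high order.

**Lemma 4.** Let $0<\gamma<1$. There are $c,C>0$ such that the following holds for small $\delta$. If a solution for the reference $y_*$ satisfies $|x|\le\delta^\gamma$ on $[0,t_1]$, then

$$|x(t_1)-x_*(t_1)|\le Ce^{-c\delta^3t_1}.$$

*Proof.* Fix an integer $N\ge4$ with $N\gamma>3$.

*Step 1: normal form.* Regard $\theta_*,\varphi_*,\psi_*$ as the positions of three harmonic oscillators with frequencies $\Omega,2\Omega,\Omega$. Give the first the complex coordinate $\zeta_1=(\theta_*-i\dot\theta_*/\Omega)/2$, and define $\zeta_2,\zeta_3$ likewise. For arbitrary small $\zeta$, define $\lambda_*$ by the same mean as before, set $\psi=\psi_*$, and take $\ddot R_*\hat r+\lambda_*R_*e_3$ as the right side of (2).

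For the deviations $\tilde\varphi=\varphi-\varphi_*$ and $\tilde\theta=\theta-\theta_*$, put

$$z=(A,B)=\tfrac12\big(\tilde\varphi-i\dot{\tilde\varphi},\ \tilde\theta-i\dot{\tilde\theta}\big).$$

This gives an analytic autonomous system for $(z,\zeta)$, whose $z$-equation has the linear part $\dot z=iz$. It has three properties:

- (a) The set $z=0$ is invariant.
- (b) Complex conjugation, which changes the sign of all velocities, reverses time. Equivalently, all Taylor coefficients of $\dot z$ are imaginary.
- (c) The system is invariant under $(B,\zeta_1,\zeta_3)\mapsto-(B,\zeta_1,\zeta_3)$. This is reflection in the $(y,z)$-plane, which contains $\hat r$ and $e_3$.

Remove the nonresonant monomials through degree $N$ by the Poincaré–Dulac procedure. Each step divides an imaginary coefficient by a nonzero imaginary number. The coordinate change thus has real coefficients and contains only monomials present in the vector field. It preserves (a)–(c). We keep the name $z$ for the new coordinate, and $|z|$ is comparable to $|x-x_*|$.

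Since $\Omega$ is irrational, each resonant monomial has two factors. One is a monomial in $z,\bar z$ that is equivariant under $z\mapsto e^{i\tau}z$. The other is a monomial in $\zeta,\bar\zeta$ that is constant in time. The second factor is invariant under the reflection in (c), because that reflection acts on $\zeta$ as a half-period shift.

Along (12), these constant factors are $1$, $|\zeta_1|^2=|\zeta_2|^2=\delta^2/4$, or $O(\delta^3)$. With $\kappa=\delta^2$, we obtain

$$\dot z=iz+\mathcal N_0(z)+\kappa\mathcal N_1(z)+\delta^3\operatorname{diag}(\beta_1,\beta_2)z+O(|z|\mathcal R),\tag{15}$$

where

$$\mathcal R=\delta^4+\delta^3|z|^2+(|z|+\delta)^N.$$

The polynomials $\mathcal N_0,\mathcal N_1$ have imaginary coefficients and commute with $z\mapsto e^{i\tau}z$ and $B\mapsto-B$. The displayed linear terms are diagonal by (c).

The monodromy of (15) at $z=0$ is thus within $O(\delta^4)$ of a normal matrix whose eigenvalues have moduli $\exp(T_0\delta^3\operatorname{Re}\beta_j)$. The eigenvalues of a normal matrix move by at most a constant times the size of a perturbation. Lemma 3 therefore gives

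$$\operatorname{Re}\beta_1=\operatorname{Re}\beta_2=-b\Omega/4.\tag{16}$$

*Step 2: cubic terms.* In (4), put $\Theta=\varrho\theta$, so that $\ddot\Theta=\ddot\varrho\,\theta-\sin\theta$. Since

$$\ddot\varrho+\varrho-1=\tfrac12\varphi^2-(1+b^2)\dot\varphi^2+O(|x|^3),$$

the zero dynamics are, up to cubic order,

$$\begin{aligned}\ddot\varphi+\varphi&=-b\dot\varphi^2+\tfrac16\varphi^3+\tfrac12\varphi\Theta^2-\varphi\dot\Theta^2,\\ \ddot\Theta+\Theta&=\tfrac16\Theta^3+\tfrac12\varphi^2\Theta-(1+b^2)\dot\varphi^2\Theta.\end{aligned}$$

The resonant parts of $\varphi\Theta^2$ and $\varphi\dot\Theta^2$ are $2A|B|^2+\bar AB^2$ and $2A|B|^2-\bar AB^2$. The cubic normal form does not depend on the near-identity coordinates used to compute it. Together with (11), this gives

$$2i\mathcal N_0=\begin{pmatrix}(\frac12+\frac43b^2)|A|^2A-|B|^2A+\frac32\bar AB^2\\[2pt] \frac12|B|^2B-(1+2b^2)|A|^2B+(\frac32+b^2)A^2\bar B\end{pmatrix}+O(|z|^5).\tag{17}$$

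*Step 3: an approximate first integral.* Consider the truncated field $iz+\mathcal N_0+\kappa\mathcal N_1$, and put

$$P=|A|^2,\qquad Q=|B|^2,\qquad U+iW=\bar AB.$$

These generate the polynomials invariant under $z\mapsto e^{i\tau}z$, subject to $W^2=PQ-U^2$. By (b), the derivatives of $P,Q,U$ are odd in $W$. Hence

$$\frac d{dt}(P,Q,U,\kappa)=W\,Y(P,Q,U,\kappa)$$

for a polynomial vector field $Y$ with zero $\kappa$-component and $Y(0)=0$. By (c), its first two components are odd in $U$ and its third is even in $U$.

Write $Y=Y_1+Y_2+\cdots$ in homogeneous parts. By (17), the linear field $Y_1$ is

$$P'=3U,\qquad Q'=-(3+2b^2)U,\qquad U'=\tfrac32Q-\big(\tfrac32+\tfrac{13}6b^2\big)P+c_0\kappa,$$

for some real $c_0$. Thus $U''=-(9+\frac{19}2b^2)U$, and the flow of $Y_1$ is periodic, with some period $\mathcal T$. Every orbit meets $U=0$, so the reflection $U\mapsto-U$ maps it to itself with time reversed.

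Consequently, a polynomial $g$ that is odd in $U$ has mean zero on every orbit. The equation $Y_1F=g$ is then solved by

$$F=\frac1{\mathcal T}\int_0^{\mathcal T}s\,g\circ e^{sY_1}\,ds.$$

Since $Y_1$ exchanges even and odd functions of $U$, the even part of $F$ is also a solution.

Start with $V_1=(3+2b^2)P+3Q$, which satisfies $Y_1V_1=0$. For $n=2,\dots,N$, solve

$$Y_1V_n=-\sum_{j=2}^nY_jV_{n+1-j}$$

with $V_n$ homogeneous of degree $n$ and even in $U$. This is possible because the right side is odd in $U$. Terms depending only on $\kappa$ can be discarded. The sum $V=V_1+\dots+V_N$ satisfies

$$V=V_1+O\big(|z|^2(|z|^2+\delta^2)\big),$$

so it is comparable to $|z|^2$. Its derivative along the truncated field is $W\cdot YV=O(|z|^2(|z|+\delta)^N)$.

*Step 4: decay.* Along the full system (15), equation (16) gives

$$\dot V=-\tfrac12b\Omega\delta^3V_1+O(|z|^2\mathcal R).\tag{18}$$

If $|x|\le\delta^\gamma$, then $|z|\le C\delta^\gamma$ and $\mathcal R=o(\delta^3)$. Hence $\dot V\le-c\delta^3V$ for small $\delta$, which proves the lemma. ∎

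### C. Absence of a Power-Law Bound

**Theorem 3.** Let $\hat r=(0,d,\alpha)^\top$ with $\alpha>0$ and $d\ne0$. Fix $\gamma>0$ and an integer $k\ge2$. For every sufficiently small $\varepsilon$, there is a smooth, compactly supported reference $y=(p,\psi)$ with $\|y\|_k\le\varepsilon$ such that every motion tracking it exactly has swing larger than $\varepsilon^\gamma$. In particular,

$$\lim_{\varepsilon\to0}\frac{G(\varepsilon)}{\varepsilon^\gamma}=\infty\qquad\text{for every }\gamma>0.$$

*Proof.* We may assume $\gamma<1$.

We first connect the periodic motion (12) to hover, using the flatness of the *CoG* position and yaw [15]. Multiply $q_*$ and $\psi_*$ by a smooth cutoff that falls from one to zero during $0<t<1$. Call the results $q$ and $\psi$. The equation $\lambda Re_3=\ddot q+e_3$ determines small angles $\varphi,\theta$. With $p=q+R\hat r-\hat r$, this is a solution of (2) that leads from $x_*(0)$ to $x=0$. Its reference leads from $y_*$ to zero and has norm at most $C_k\delta$. We switch $y_*$ on in the same way, and choose $\delta=\varepsilon/C_k$.

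After the transition to hover, apply the reference given by Lemma 2 for the planar system (10). Its solutions also solve the 3D system. These two pieces take $x_*(0)$ out of a ball $|x|\le\rho_0$ in finite time, where $\rho_0>0$ does not depend on $\varepsilon$. By continuous dependence, they do the same for a neighborhood $\mathcal O$ of $x_*(0)$ in $\mathbb R^4$.

The full reference consists of four parts:

1. Switch $y_*$ on.
2. Apply $y_*$ for $n$ periods.
3. Make the transition to zero.
4. Apply the expelling planar reference.

Apply Lemma 4 with exponent $\gamma/2$. For $n$ large enough, every solution that satisfies $|x|\le\delta^{\gamma/2}$ during part 2 ends that part in $\mathcal O$. It then leaves the ball $|x|\le\rho_0$.

For small $\varepsilon$ we have $\varepsilon^\gamma<\delta^{\gamma/2}<\rho_0$. Thus no solution has swing at most $\varepsilon^\gamma$. The limit follows by applying this conclusion with $\gamma/2$ in place of $\gamma$. ∎

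The function $V$ also gives a finite-time version of the conjecture in [1].

**Corollary 1.** Let $\hat r=(0,d,\alpha)^\top$ with $\alpha>0$ and $d\ne0$. There is $C>0$ such that, for every $N$, the solutions of the zero dynamics (4) with sufficiently small $x(0)\ne0$ satisfy

$$|x(t)|\le C|x(0)|\qquad\text{for }|t|\le|x(0)|^{-N}.$$

*Proof.* Set $\delta=0$ and carry the construction in Lemma 4 to order $N+4$. Then (18) gives $|\dot V|\le C_NV^{1+(N+4)/2}$. For small $x(0)$, the function $V$ changes by less than a factor of two on the stated interval. Its quadratic part is positive definite and independent of $N$. ∎

## VI. ILLUSTRATIVE EXAMPLES

### A. Systems with the Same Linearization

The following internal dynamics all have the linearization $\ddot q+q=y$. Theorem 1 decides each case.

| Internal dynamics | Type | Stably invertible |
|---|---|---|
| $\ddot q+q=y$ | Isochronous center | No |
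| $\ddot q+q+q^3=y$ | Non-isochronous center, conservative | Yes |
| $\ddot q+y^2\dot q+q+q^3=y$ | Non-isochronous center, not conservative | No |
| $\ddot q-\dot q^3+q=y$ | Unstable focus | Yes |

In the third row, a constant $y\ne0$ gives an equilibrium with nonzero divergence, which violates (6). The second and third rows have identical zero dynamics. Thus the zero dynamics and the linearization together do not determine stable invertibility. The table also shows that Lyapunov stability of the zero dynamics is neither necessary nor sufficient.

### B. A Limitation in Higher Dimensions

With two internal oscillators, a Hamiltonian structure and a nondegenerate frequency map are not enough. Consider

$$H=I_1+2I_2+I_1I_2+yq_1,\qquad I_j=\tfrac12(q_j^2+\pi_j^2).$$

The action $I_2$ is constant, and the first mode is a linear oscillator with frequency $1+I_2$. Applied for long enough, the reference $\varepsilon\cos((1+a)t)$ expels from the unit ball every solution with $I_2$ near $a$. Finitely many values of $a$ cover $[0,1/2]$. Applying these references in succession leaves no solution in the ball, however small $\varepsilon$ is.

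The frequency map in this example has an indefinite Jacobian, which defeats the minimization in Lemma 1. An on-axis *POI* in 3D has the same feature. For $b=0$, equation (17) gives the modes $z_\pm=A\pm iB$ the leading-order frequencies $1+\frac14|z_\pm|^2-\frac12|z_\mp|^2$. The damping in Lemma 3 also vanishes at $b=0$, so neither of our arguments decides that case.

## VII. CONCLUSION

For analytic systems with a controllable linearization and two-dimensional oscillatory zero dynamics, stable inversion is possible exactly at a focus or at a conservative, non-isochronous center. The planar multirotor with its *POI* above the *CoG* is of the second kind, and its worst-case swing has order $\varepsilon^{1/3}$.

For an off-axis *POI*, this planar result does not carry over to references that also move sideways and in yaw. With yaw measured in axes aligned with the offset, the worst-case swing then exceeds every power of $\varepsilon$. For exact tracking of small planned trajectories from a free initial state, such a *POI* is better placed below the *CoG*.

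We have not decided the case of spatial references with an on-axis *POI*, with constant yaw, or with other yaw conventions. It also remains open whether $G(\varepsilon)$ tends to zero at all in Theorem 3, and whether Corollary 1 extends to infinite time.
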